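# Best Arm Identification with Overlapping Quantum Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m$-constrained quantum oracle lets a learner select $m$ of $K$ bandit arms and query them in superposition. The known algorithm for best arm identification (BAI) with this oracle splits the arms into disjoint subsets. We ask whether overlapping subsets can help even when all suboptimal arms are identical, and show that they save a polynomial factor. Let $\Delta$ be the reward gap, $\delta$ the failure probability, and $L=\log(1/\delta)$. For every $m$, $\delta\le 1/K$ and $\Delta\le 1/\log^2K$, the query complexity is
$$\Theta\!\left(\frac1\Delta\Big(\frac K{\sqrt m}+\frac{KL}m+\sqrt{KL}+L\log K\Big)\right),$$
with no hidden logarithms. A fixed partition needs $\Omega\big(\frac K{m\Delta}(\sqrt{mL}+L\log(1+m))\big)$ queries, which can be larger by a factor of order $m^{1/4}$. Choosing the partition at random does not close this gap. We also determine, for every $m$, the instance-wise cost per unit of $L$ up to absolute constants.

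## 1 Introduction

In best arm identification, a learner faces $K$ arms with unknown mean rewards and must name the best one, erring with probability at most $\delta$ (Even-Dar, Mannor, and Mansour 2006). With quantum access to the rewards, the cost depends on how many arms one query can reach coherently. Wang et al. (2025) model this by an *$m$-constrained oracle*, a small quantum memory that can be reloaded with any $m$ arms before each query.

Their algorithm uses only $\lceil K/m\rceil$ disjoint subsets, out of $\binom Km$ possible ones. When all gaps equal $\Delta$, this seems to lose nothing. There are no hard arms to gather into one subset, and at constant confidence their upper bound $\tilde O(KL/(\sqrt m\Delta))$ nearly matches their lower bound for arbitrary subsets.

In this paper, we show that a partition does lose on this instance once $\delta$ is small. For $K=m^2$ and small $\Delta$, overlapping subsets reach failure probability $e^{-\sqrt m}$ with $O(m^{3/2}/\Delta)$ queries. That is the order already needed for failure probability $1/8$. A fixed partition needs $\Omega(m^{7/4}/\Delta)$.

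The reason is that a high-confidence algorithm must correctly execute branches of very small amplitude. In some of these branches, many arms of one subset need a query at the same time. A partition has to reserve queries for this event separately in every subset. Overlapping subsets let all arms share one reserve, which each branch spends on the arms it needs.

Our contributions are as follows.

- We give an algorithm, `Q-Overlap`, with the four-term query complexity above (Theorem 1). We prove a matching lower bound for all algorithms, including those that choose subsets adaptively (Theorem 3).
- For unknown and unequal gaps $\Delta_2\le\dots\le\Delta_K$, we give an algorithm whose cost per unit of $L$ has order
$$T_m=\frac1m\sum_{k\ge2}\frac1{\Delta_k}+\max_{k\ge2}\frac{\log k}{\Delta_k}.$$
This is optimal on every instance with means in $[1/4,3/4]$ (Theorems 2 and 3).
- We prove stronger lower bounds for fixed and random partitions (Theorem 4).

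| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Wang et al. (2025) | $\Omega(K/\sqrt m)$ | $\tilde O(KL/\sqrt m)$ |
| Fixed partition | $\Omega(\frac Km(\sqrt{mL}+L\log(1+m)))$ | $O(\frac Km(\sqrt{mL}+L\log K))$ |
| Arbitrary subsets | $\Omega(\Phi(L))$ | $O(\Phi(L))$ |

Table 1: Query complexity multiplied by $\Delta$, for $\delta\le1/K$ and $\Delta\le1/\log^2K$. The last two rows are proved here, and
$$\Phi(L):=\frac K{\sqrt m}+\frac{KL}m+\sqrt{KL}+L\log K.$$

**Related Works.** For the strong oracle ($m=K$), Wang et al. (2021) obtain near-optimal instance-wise bounds at constant confidence. Bae (2026) removes the logarithms from the worst-case bound, with a cost that grows at least as $\sqrt K L/\Delta$. When the eigenbasis is hidden, as in guided ground-energy estimation, a multiplicative factor $L$ is optimal in large dimension (Jeffery and Witteveen 2026; Somma and de Wolf 2026). Boolean search instead costs $\Theta(\sqrt{KL})$ for $L\le K$ (Buhrman et al. 1999). For the weak oracle ($m=1$), Liu, Li, and Lui (2026) and Hu, Hu, and Zhou (2026) prove high-confidence testing lower bounds. The latter include the case $m=1$ of our instance-wise lower bound. Our subject is the range $1<m<K$, where subsets can overlap.

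Several of our tools adapt earlier ideas. The query schedule is an expander-based batch code (Ishai et al. 2004), decoded in superposition. The slow rotation in `Shortlist` follows interaction-free measurement (Kwiat et al. 1995), and we count its queries as in quantum Las Vegas complexity (Belovs and Yolcu 2023). The error reduction combines staggered thresholds (Grossman and Moshkovitz 2020), truncated expansions of products (Sherstov 2013), and linear combinations of unitaries (Childs and Wiebe 2012). Chiruvella et al. (2026) use related small-amplitude corrections for exact algorithms. The lower bounds use the hybrid and polynomial methods (Bennett et al. 1997; Beals et al. 2001).

## 2 Model

### 2.1 Preliminaries

**Best arm identification.** There are $K\ge2$ arms with means in $(0,1)$, labeled for the analysis so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_k=\mu_1-\mu_k$ and $H=\sum_{k\ge2}1/\Delta_k$. An algorithm is *$\delta$-correct* if, on every instance with a unique best arm, it halts almost surely and outputs that arm with probability at least $1-\delta$. Its number of queries is $Q$.

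Let $Q^*$ be the infimum, over $\delta$-correct algorithms, of the worst value of $\mathbb EQ$ over instances with $\Delta_2\ge\Delta$. The *equal-gap instance* is $(\frac12+\Delta,\frac12,\dots,\frac12)$. Throughout, $\delta\le1/8$ and $\Delta\le1/4$, logarithms are natural, and implied constants are absolute.

### 2.2 Quantum Oracles

Write $\mu_k=\sin^2\theta_k$ with $\theta_k\in(0,\pi/2)$. A query on a set $\mathcal S$ of at most $m$ arms applies
$$O^{(\mathcal S)}=\sum_{k\in\mathcal S}|k\rangle\langle k|\otimes R(\theta_k)+\sum_{k\notin\mathcal S}|k\rangle\langle k|\otimes \mathbb 1,\qquad R(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$
The matrix $R$ is the one used by Wang et al. (2025, Appendix G), and it is its own inverse. The index register has an idle value $0$, which provides controlled queries.

Between queries, an algorithm may perform any instance-independent operation or measurement. The classical outcomes determine the next subset, and quantum registers persist across queries. A *partition algorithm* first splits the arms into blocks of size at most $m$ and afterwards queries only within blocks. Its partition may be *fixed* or *random*.

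We use the following known results. The *return amplitude* of a circuit $V$ is $\langle0|V|0\rangle$.

- **(F1)** `QuEst` estimates one mean to precision $\epsilon$, with failure probability $\beta\le1/2$, using $O(\epsilon^{-1}\log(1/\beta))$ queries (Montanaro 2015).
- **(F2)** A trigonometric polynomial in $\theta$ of degree $n$ and modulus at most $1$ is the return amplitude of a circuit with $O(n)$ queries to one arm. This is the theorem of Motlagh and Wiebe (2024), applied on a known eigenvector of $R(\theta)\operatorname{diag}(1,-1)$. Conversely, the return amplitude of an $n$-query circuit is such a polynomial. A polynomial of degree $n$ in $\mu$ has trigonometric degree $2n$.
- **(F3)** For real $a$, $0<w\le1$ and $\ell\ge1$, there is a polynomial $p:[0,1]\to[0,1]$ of degree $O(\ell/w)$ with $p\ge1-e^{-\ell}$ for $\mu\le a$ and $p\le e^{-\ell}$ for $\mu\ge a+w$ (Gilyén et al. 2019). We call it a *step on $[a,a+w]$ with error $e^{-\ell}$*.
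- **(F4)** A sum $X$ of independent Bernoulli variables satisfies $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\mathbb EX$, and $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$ (Chernoff bounds).
- **(F5)** For $2^{-k}\le\epsilon\le1/3$, approximating OR on $\{0,1\}^k$ within $\epsilon$ requires degree at least $c_0\sqrt{k\log(1/\epsilon)}$, for an absolute $c_0>0$ (Buhrman et al. 1999; de Wolf 2008).

If two unit vectors are within distance $\epsilon$, then the probability of any measurement event, and also its square root, differ between them by at most $\epsilon$.

## 3 BAI with Overlapping Subsets

### 3.1 Key Quantum Subroutines

The three lemmas of this section are proved in Appendix A.

**Query packing (`Pack`).** Give each participating arm $k$ a control register and a work register. Each basis value of the control specifies a circuit on the work register with $n_k\le N_k$ queries to arm $k$. Let $U$ run all these controlled circuits.

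**Lemma 1 (Performance of `Pack`).** *For every $T\ge1$, a fixed list of*
$$O\Big(T+\log K+\frac1m\sum_k(N_k+\log K)\Big)$$
*subset queries implements a unitary $\tilde U$ such that, for every state $\psi$,*
$$\|(U-\tilde U)\psi\|\le2\Pr_\psi\Big[\sum_kn_k>T\Big]^{1/2}.$$
*The probability refers to a hypothetical measurement of the controls.*

The reserve $T$ is paid once, wherever the demand falls. This is the only place where we use overlap.

**Verification (`Verify`).** This subroutine certifies that given arms lie below given thresholds. Each arm receives a cheap test. More accurate tests run only in branches of small amplitude, where they cancel the error of the cheap one.

**Lemma 2 (Performance of `Verify`).** *Take $n\le K$ arms with thresholds $\tau_k$ and margins $0<\gamma_1\le\dots\le\gamma_n\le1$, and let $\Lambda\ge5$.*

1. *If $\mu_k\ge\tau_k+\gamma_k$ for some $k$, then `Verify` accepts with probability at most $e^{-\Lambda}$.*
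2. *If $\mu_k\le\tau_k$ for all $k$, then it rejects with probability at most $n/(10K)+2e^{-\Lambda}$.*

*Its number of queries is*
$$O\Big(\Lambda\Big(\frac1m\sum_k\frac1{\gamma_k}+\max_k\frac{\log(1+k)}{\gamma_k}\Big)+\log K\sum_k\frac1{\gamma_k}\Big).$$

**Shortlisting (`Shortlist`).** The last term in Lemma 2 is too large to pay for all $K$ arms. We therefore first give every arm a switch qubit that slowly turns on if the arm is above a threshold. An arm needs queries only in branches where its switch is on. Few switches are on at once, so `Pack` can serve them all.

**Lemma 3 (Performance of `Shortlist`).** *Let $0<\gamma\le1$, $\Lambda\ge5+\log K$ and $s=K/m+\Lambda$. `Shortlist`$(\tau,\gamma,\Lambda)$ uses $O(\Phi(\Lambda)(1/\gamma+\log K))$ queries and returns either "crowded" or a list of at most $2000s$ arms.*

1. *For each arm $k$ with $\mu_k\ge\tau+\gamma$, the probability of returning a list that omits $k$ is at most $e^{-\Lambda}$.*
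2. *If at most one mean exceeds $\tau$, the probability of "crowded" is at most $3e^{-\Lambda}$.*

### 3.2 Algorithm Design

Algorithm 1 is tuned to a gap $\Delta$ but is correct on every instance. It uses `Locate`, a bisection built from `Shortlist` that estimates $\mu_1$ within $\gamma$ with probability at least $0.9$ (Appendix B.1).

> **Algorithm 1: `Q-Overlap`.** For $r=1,2,\dots$:
>
> 1. Set $\gamma=\min\{\Delta,1/\log^2K\}/(8r)$ and $\Lambda=\log(K/\delta)+5+r$.
> 2. Set $\tau=$ `Locate`$(\gamma,\Lambda)-4\gamma$.
> 3. Run `Shortlist`$(\tau,\gamma,\Lambda)$. If it returns "crowded" or an empty list, start the next round.
> 4. Estimate each listed arm to precision $\gamma$ with failure probability $1/(10K)$. Let $b$ have the largest estimate.
> 5. Estimate $\mu_b$ afresh to precision $\gamma$ with failure probability $e^{-\Lambda}$. Run `Verify` on the other listed arms, with threshold $\tau$ and margin $\gamma$.
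> 6. If the fresh estimate is at least $\tau+2\gamma$ and `Verify` accepts, output $b$.

Algorithm 2 needs no information about the gaps. It finds a candidate by batch elimination, as in `Q-Elim` of Wang et al. (2025), at a confidence unrelated to $\delta$. Only the final check depends on $\delta$.

> **Algorithm 2: `Q-ElimVerify`.** For $j=1,2,\dots$:
>
> 1. Restore all arms and set $\Lambda=L+5+j$.
> 2. For $i=1,\dots,j$, while several arms remain, estimate each to precision $2^{-i}$ with failure probability $(K2^j)^{-4}$. Remove each arm $k$ whose estimate $\hat\mu_k$ is at least $8\cdot2^{-i}$ below the largest. Record $\gamma_k=2^{-i}$ and $\tau_k=\hat\mu_k+\gamma_k$.
> 3. If several arms remain, start the next round. Otherwise let $b$ be the survivor and $\gamma=\min_k\gamma_k$.
> 4. Estimate $\mu_b$ afresh to precision $\gamma$ with failure probability $e^{-\Lambda}$. Run `Verify` on the removed arms.
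> 5. If the fresh estimate is at least $\gamma+\max_k(\tau_k+\gamma_k)$ and `Verify` accepts, output $b$.

### 3.3 Query Complexity Upper Bounds

**Theorem 1 (Upper bound for `Q-Overlap`).** *Algorithm 1 is $\delta$-correct. On every instance with $\Delta_2\ge\Delta$,*
$$\mathbb EQ=O\big(\Phi(L+\log K)\,(1/\Delta+\log^2K)\big).$$

**Theorem 2 (Upper bound for `Q-ElimVerify`).** *Algorithm 2 is $\delta$-correct. On every instance,*
$$\mathbb EQ=O\big(T_mL+H\log^2(K/\Delta_2)\big).$$

Both proofs are in Appendix B.

### 3.4 Query Complexity Lower Bounds

**Theorem 3 (Lower bounds for arbitrary subsets).** *Every $\delta$-correct algorithm satisfies*

1. *$\mathbb EQ=\Omega(T_mL)$ on every instance with means in $[1/4,3/4]$;*
2. *$\mathbb EQ=\Omega(\Phi(L)/\Delta)$ on the equal-gap instance.*

The proof is in Appendix C. Since $H\le mT_m$, part 1 matches Theorem 2 once $L\ge m\log^2(K/\Delta_2)$. Part 2 and Theorem 1 give the following.

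**Corollary 1.** *Let $\Delta\le1/\log^2K$. If either $\delta\le1/K$ or $\log^2K\le m\le K/\log K$, then $Q^*=\Theta(\Phi(L)/\Delta)$.*

In the first case $L+\log K\le2L$. In the second, $\Phi$ is subadditive and $\Phi(\log K)=O(K/\sqrt m)$.

## 4 BAI with a Partition

The next bounds allow a partition algorithm to entangle its blocks and to choose adaptively which block to query.

**Theorem 4 (Lower bounds for partition algorithms).** *Consider a $\delta$-correct partition algorithm on the equal-gap instance.*

1. *If the partition is fixed, then $\mathbb EQ=\Omega\big(\frac K{m\Delta}(\sqrt{mL}+L\log(1+m))\big)$.*
2. *If the partition is random, then $\mathbb EQ=\Omega\big(\frac K{m\Delta}\sqrt{mL/\log K}\big)$. For $L\ge4K\log K$, the bound of part 1 also holds.*

The proof is in Appendix C.3.

**Corollary 2.** *Let $K=m^2$, $\delta=e^{-\sqrt m}$ and $\Delta\le1/\log^2K$. On the equal-gap instance, `Q-Overlap` uses $O(m^{3/2}/\Delta)$ queries. Fixed partitions need $\Omega(m^{7/4}/\Delta)$, and random partitions need $\Omega(m^{7/4}/(\Delta\sqrt{\log m}))$.*

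The exponent $1/4$ of this separation is optimal in the range of Table 1. Appendix B.3 proves the partition upper bound in that table, and its ratio to $\Phi(L)$ is $O(m^{1/4}+\log K)$.

A smaller separation persists as $\delta\to0$. When $K\ge m\log K$, overlapping subsets improve on the weak oracle by a factor of order $m$ on the equal-gap instance. Partitions improve on it by only $O(m/\log(1+m))$.

## 5 Conclusion

Reloading a constrained oracle with overlapping subsets reduces the price of confidence polynomially, even when all suboptimal arms are identical. Outside the range of Corollary 1, our bounds on $Q^*$ differ by at most a polylogarithmic factor in $K$. Our results concern queries only, and the algorithms keep a quantum work register for every arm. Whether the separation survives with much less quantum workspace remains open.

# Appendix

Appendix A constructs the subroutines, Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

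## A Subroutine Details and Proofs

### A.1 Proof of Lemma 1 (`Pack`)

**Step 1. Choose the subsets.** Put
$$M_k=\min\{N_k,T\}+\log(2K),\qquad M(A)=\sum_{k\in A}M_k,\qquad B=T+\max_kM_k+\frac1m\sum_kM_k.$$
Choose $\lceil24B\rceil$ subsets independently, which is within the claimed query bound. Each is formed by $m$ independent draws. A draw returns arm $k$ with probability $M_k/(mB)$, and nothing with the remaining probability.

Suppose $A\neq\emptyset$ and $M(A)\le2B$. One subset meets $A$ with probability at least $1-e^{-M(A)/B}\ge M(A)/(3B)$, so the expected number meeting $A$ is at least $8M(A)$. By (F4), fewer than $M(A)$ meet it with probability at most $e^{-M(A)}\le(2K)^{-|A|}$. These probabilities sum to at most $e^{1/2}-1<1$. Fix a list in which every such $A$ meets at least $M(A)$ subsets.

Since each $M_k\le B$, a set with $M(A)>2B$ contains a set $A'$ with $B\le M(A')\le2B$. Hence every $A$ meets at least $\min\{M(A),T\}$ subsets.

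**Step 2. Assign the queries.** Suppose $\sum_kn_k\le T$. Then $\sum_{k\in A}n_k\le\min\{M(A),T\}$ for all $A$. By Hall's theorem, each arm $k$ can be assigned $n_k$ positions in the list whose subsets contain $k$, with no position used twice. Fix one such assignment for each joint control value.

Controlled on that value, each position performs the next query of its assigned arm. To do so, write the arm into the index register, swap in its target qubit, query, and undo the swap and the index. Use the idle index if the position is unassigned or the query's own control is off. Query-free gates are inserted between positions. On control values with $\sum_kn_k>T$, do nothing.

The resulting unitary agrees with $U$ on the subspace where $\sum_kn_k\le T$. This gives the error bound. ∎

### A.2 A Cascade of Tests

**Lemma 4.** *Let $\ell_0\ge2$ and $0<w\le1$. Let $W$ be a circuit with $n_0$ queries to one arm, whose return amplitude $f$ satisfies $|f|\le e^{-\ell_0}$ for all real $\theta$ with $\mu=\sin^2\theta\ge a$. Put $I=\max\{1,\lceil\log_2(\Lambda/\ell_0)\rceil\}$ and $\ell_i=2^i\ell_0$.*

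*There is a test that prepares a fixed superposition of levels $0,\dots,I$, runs $W$ on level $0$ and a correction circuit $W_i$ on level $i\ge1$, and undoes the preparation. It passes if all registers are found in their initial state. It has the following properties.*

1. *It passes with probability at most $e^{-2\Lambda}$ if $\mu\ge a+w$, and at least $|f|^2-6e^{-\ell_0}$ if $\mu\le a$.*
2. *$W_i$ makes $O(n_0+\min\{I\ell_i,\Lambda+\ell_0\}/w)$ queries.*
3. *Let $Y=\ell_i$ on level $i\ge1$ and $Y=0$ on level $0$. For such tests on several arms, with $\sigma=\sum_ke^{-\ell_{0,k}/2}$,*
$$\Pr\Big[\sum_kY_k>8(\sigma+\Lambda)\Big]\le e^{-2\Lambda}.$$

*Proof.* Define $w_i=\frac w2\big(\frac1I+\frac142^{-(I-i)/2}\big)$ for $1\le i\le I$. These widths sum to at most $w$. Put $a_0=a$ and $a_i=a_{i-1}+w_i$, and let $p_i$ be a step on $[a_{i-1},a_i]$ with error $e^{-\ell_i}$. Set
$$f_0=f,\qquad f_i=f_{i-1}p_i,\qquad d_i=f_i-f_{i-1}=f_{i-1}(p_i-1).$$
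If $\mu\ge a_{i-1}$, then $|f_{i-1}|\le e^{-\ell_{i-1}}$. Otherwise $|p_i-1|\le e^{-\ell_i}$. Thus $|d_i|\le\epsilon_i:=e^{-\ell_i/2}$ for *every* real $\theta$.

By (F2), choose $W_i$ with return amplitude $d_i/\epsilon_i$. Its degree is $n_0+O(\sum_{j\le i}\ell_j/w_j)$. The first term in $w_j$ bounds this sum by $O(I\ell_i/w)$, and the second bounds it by $O(\ell_I/w)$. Since $\Lambda\le\ell_I\le2\max\{\Lambda,\ell_0\}$, part 2 follows.

Put $\epsilon_0=1$ and $Z=\sum_{i=0}^I\epsilon_i\in[1,1+2e^{-\ell_0}]$. Prepare the levels in the state $\sum_i\sqrt{\epsilon_i/Z}\,|i\rangle$. The passing amplitude is then
$$\frac{f+d_1+\dots+d_I}Z=\frac{f_I}Z.$$
If $\mu\ge a+w$, its modulus is at most $p_I\le e^{-\Lambda}$. If $\mu\le a$, then $\prod_ip_i\ge1-e^{-\ell_0}$, so its modulus is at least $|f|(1-3e^{-\ell_0})$. This proves part 1.

Finally,
$$\mathbb Ee^{Y/4}\le1+\sum_{i\ge1}e^{-\ell_i/4}\le1+2e^{-\ell_0/2}.$$
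Different arms have independent levels. Markov's inequality gives $\Pr[\sum_kY_k>y]\le e^{2\sigma-y/4}$, which proves part 3. ∎

### A.3 Proof of Lemma 2 (`Verify`)

Set $\ell_{0,k}=\Lambda/k^2+2\log(10K)$. For arm $k$, take a base circuit whose return amplitude is a step on $[\tau_k,\tau_k+\gamma_k/2]$ with error $e^{-\ell_{0,k}}$. Apply Lemma 4 with $a=\tau_k+\gamma_k/2$ and $w=\gamma_k/2$. Accept if every arm passes.

**Query Complexity.** Run the controlled base circuits one arm at a time. This costs
$$O\Big(\sum_k\frac{\ell_{0,k}}{\gamma_k}\Big)=O\Big(\frac\Lambda{\gamma_1}+\log K\sum_k\frac1{\gamma_k}\Big).$$
Arm $k$ has $I_k=O(\log(1+k))$ levels. Its correction uses $O(Y_k\log(1+k)/\gamma_k)$ queries, and never more than $N_k=O((\Lambda+\log K)/\gamma_k)$.

Here $\sigma\le1/10$. By Lemma 4(3), the total demand exceeds some $T=O(\Lambda\max_k\log(1+k)/\gamma_k)$ with probability at most $e^{-2\Lambda}$. One call to `Pack` therefore runs all corrections within the claimed cost, with state error at most $2e^{-\Lambda}$.

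**Correctness.** In case 1, the acceptance probability is at most $(e^{-\Lambda}+2e^{-\Lambda})^2\le e^{-\Lambda}$. In case 2, each ideal test fails with probability at most $8e^{-\ell_{0,k}}\le1/(10K)$, and `Pack` adds at most $2e^{-\Lambda}$. ∎

### A.4 A Ramp with Few Active Queries

Fix a smooth function $\chi:\mathbb R\to[0,\pi/2]$ equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1/2,\infty)$. Put $q(\mu)=\chi((\mu-\tau)/\gamma)$. The following circuit acts on a switch qubit and a work register, starting from $|0,0\rangle$.

**Lemma 5.** *For $D=4^J$, there is a circuit of $D$ consecutive ticks with these properties.*

1. *All queries occur in calls controlled on the switch being $1$. For each $0\le i\le J$ there are $4D/4^i$ calls, of $O(2^i/\gamma)$ queries each.*
2. *For every real $\theta$, the state after tick $t$ is within $6/D$ of*
$$\cos(tq/D)|0,0\rangle+\sin(tq/D)|1,0\rangle.$$
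3. *At every call during tick $t$, the switch is $1$ with probability at most $((tq+6)/D)^2$.*

*Proof.* Jackson's theorem approximates $q$ on $[0,1]$ by a polynomial of degree $n\ge4$ with error $O(n^{-4}\|q^{(4)}\|_\infty)$. So there are polynomials $q_i$ of degree $O(2^i/\gamma)$ with $|q-q_i|\le16^{-i-1}$. Put $g_0=q_0$ and $g_i=q_i-q_{i-1}$, so that $|g_i|\le2\cdot16^{-i}$. By (F2), choose $V_i$ with return amplitude $16^ig_i/2$.

For a work vector $v$, define
$$G(v)=|1,v\rangle\langle0,0|-|0,0\rangle\langle1,v|,\qquad G_0=G(|0\rangle).$$
If $v=V|0\rangle$, then $e^{\alpha G(v)}$ is the query-free rotation $e^{\alpha G_0}$ conjugated by switch-controlled $V$. It takes two calls.

Set $v_i=V_i|0\rangle$, $v_i'=(2|0\rangle\langle0|-\mathbb 1)v_i$ and $\alpha_i=4^{-i}/D$. In tick $t$, for each $i\le J$ such that $4^i$ divides $t$, apply
$$P_i=e^{\alpha_iG(v_i)}e^{\alpha_iG(v_i')}.$$
This proves part 1.

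We have $v_i+v_i'=16^ig_i|0\rangle$, and $G$ is real-linear. For anti-Hermitian $X$ and $X'$, $\|e^Xe^{X'}-e^{X+X'}\|\le\frac12\|[X,X']\|$. Hence
$$\big\|P_i-e^{(4^ig_i/D)G_0}\big\|\le\alpha_i^2.$$
Replacing every $P_i$ by this rotation changes any intermediate state by at most $\sum_i(D/4^i)\alpha_i^2\le2/D$.

Consider a moment in tick $t$ just before or after some $P_j$. Each $P_i$ has then been applied between $t/4^i-1$ and $t/4^i$ times. So the accumulated angle differs from $tq/D$ by at most
$$|q-q_J|+\sum_i4^i|g_i|/D\le3/D.$$
One further factor of a $P_i$ moves the state by at most $1/D$. Thus the bound in part 2 holds before and after every factor in tick $t$. A controlled call preserves the switch distribution, and each call is adjacent to one of these moments. Part 3 follows. ∎

### A.5 Proof of Lemma 3 (`Shortlist`)

If $\Lambda>K$, return all arms. Otherwise $s\le2K$. Decreasing $\gamma$ only strengthens the guarantees, so we assume $\gamma\le1/\log K$ and prove a cost of $O(\Phi(\Lambda)/\gamma)$.

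Let $D=4^J$ be the least power of $4$ with $D\ge64$ and $K/D^2\le s$. Write $q_k=q(\mu_k)$ and define the load
$$M_t=\sum_k(tq_k/D)^2.$$

**Step 1. Run the ramps together.** Run the ramp of Lemma 5 on all arms simultaneously. Implement each call by `Pack`, with the switches as controls and with $T$ large enough to serve $2\cdot10^6s$ arms. Since $s\ge K/m$ and $\log K\le1/\gamma$, a call with index $i$ costs $O(s2^i/\gamma)$. The first $t$ ticks therefore cost $O(st/\gamma)$.

In the ideal run, the arms are in a product state. At each call up to tick $t$, the expected number of switches that are on is at most $2M_t+72s$. If $M_t\le96000s$, then (F4) and Lemma 1 bound the error of each call by $2\cdot2^{-10^6s}$. Every run below has at most $43D$ calls, and $D\le64e^s$. Summing the errors along the ideal run gives total state error at most $e^{-10s}$.

**Step 2. Test the load.** For each $t\in\{1,4,\dots,D\}$, run $t$ ticks on fresh registers and measure the switches. Return "crowded" if more than $500s$ are on. The total cost is $O(sD/\gamma)$.

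Suppose $M_D>6000s$. Since $M_1\le3s$ and $M_{4t}=16M_t$, some tested $t$ has $6000s<M_t\le96000s$, and Step 1 applies to that run. By Lemma 5(2), switch $k$ is then on with ideal probability at least
$$\tfrac12\sin^2(tq_k/D)-36/D^2\ge\tfrac15(tq_k/D)^2-36/D^2.$$
The expected count is at least $1000s$. By (F4), "crowded" is returned except with probability $e^{-125s}+e^{-10s}\le e^{-\Lambda}$. This proves part 1 when $M_D>6000s$.

**Step 3. Form the list.** Let the base circuit consist of eight complete ramps on fresh registers. By Lemma 5(2), its return amplitude satisfies
$$|f|\le(6/D)^8\le D^{-4}\quad(\mu\ge\tau+\gamma/2),\qquad |f|^2\ge1-288/D^2\quad(\mu\le\tau).$$
Apply Lemma 4 to every arm, with $a=\tau+\gamma/2$, $w=\gamma/2$ and $\ell_0=4\log D$. Return the list of arms that fail their test, or "crowded" if there are more than $2000s$ of them.

Implement the base circuits as in Step 1. On a nonzero level, the query-free rotations are omitted, so that arm's switch stays off. The bounds of Step 1 still apply.

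For the corrections, $n_0=O(D/\gamma)$, $I=O(\log\Lambda)$ and $\sigma=K/D^2\le s$. Except with probability $e^{-2\Lambda}$, we have $\sum_kY_k\le16s$, and then at most $16s$ arms need a correction. Use one call to `Pack` with
$$T=O\big(s(D+\log\Lambda)/\gamma\big),\qquad N_k=O\big((D+\Lambda)/\gamma\big).$$
It adds state error at most $2e^{-\Lambda}$.

**Correctness.** If $M_D\le6000s$, an arm with $\mu_k\ge\tau+\gamma$ passes with probability at most $(3e^{-\Lambda}+e^{-10s})^2\le e^{-\Lambda}$. This completes part 1.

For part 2, we have $M_D\le(\pi/2)^2\le s$. Each count in Step 2 has ideal mean at most $74s$. The ideal list has mean size at most $1+K(288D^{-2}+6D^{-4})\le290s$. By (F4), the probability of "crowded" is at most
$$(J+2)(2^{-500s}+e^{-10s})+2e^{-\Lambda}\le3e^{-\Lambda}.$$

**Query Complexity.** The total is $O((sD+s\log\Lambda+K\Lambda/m)/\gamma)$. We have
$$sD=O(\sqrt{Ks})=O(K/\sqrt m+\sqrt{K\Lambda}),\qquad s\log\Lambda\le K\Lambda/m+\Lambda\log K.$$
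So the total is $O(\Phi(\Lambda)/\gamma)$. ∎

## B Upper Bound Proofs

### B.1 Proof of Theorem 1

We use repeatedly that $s\log K\le\Phi(\Lambda)$. Thus estimating all shortlisted arms to precision $w$, each with failure probability $1/(10K)$, costs $O(\Phi(\Lambda)/w)$.

**The subroutine `Locate`.** Maintain an interval $[x,x+3w]$, initially $[0,1]$. One comparison runs `Shortlist`$(x+w,w,\Lambda)$ and estimates the listed arms to precision $w/3$. It answers "high" if the result is "crowded" or some estimate exceeds $x+3w/2$. Otherwise it answers "low".

If $\mu_1\ge x+2w$, the answer is "high" with probability at least $0.8$. If $\mu_1\le x+w$, it is "low" with probability at least $0.8$. Keep $[x+w,x+3w]$ after "high" and $[x,x+2w]$ after "low". For $\mu_1$ in the middle third, both choices are valid.

After $n=O(\log(1/\gamma))$ steps, the length first falls below $\gamma$, and we return the midpoint. In step $j$, take the majority of $O(n-j+1)$ comparisons, so that it errs with probability at most $2^{-(n-j)}/20$. The total error is at most $0.1$. The widths decrease geometrically, so the cost is
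$$O\big(\Phi(\Lambda)(1/\gamma+n^2\log K)\big)=O(\Phi(\Lambda)/\gamma),$$
where we used $\log K\le\gamma^{-1/2}$.

**Correctness.** Fix a round and condition on $\tau$. If $\mu_1<\tau+\gamma$, any output requires the fresh estimate to fail. Otherwise, a wrong output requires `Shortlist` to omit arm 1, or `Verify` to accept a set containing it. A round thus errs with probability at most $2e^{-\Lambda}$. These probabilities sum to less than $\delta$.

**Query Complexity.** Suppose $\Delta_2\ge8\gamma$. If `Locate` succeeds, then $\mu_2\le\tau\le\mu_1-3\gamma$. If the remaining subroutines also succeed, the round outputs arm 1. It therefore ends the algorithm with probability at least $1-0.3-7e^{-\Lambda}>1/2$.

On every instance this applies to all sufficiently late rounds, so the algorithm halts almost surely. When $\Delta_2\ge\Delta$, it applies to every round.

`Verify` receives at most $\min\{K,2000s\}$ arms, so it too costs $O(\Phi(\Lambda)/\gamma)$. Round $r$ therefore costs $O(r^2\Phi(L+\log K)(1/\Delta+\log^2K))$. It is reached with probability at most $2^{1-r}$, and summing over $r$ proves the theorem. ∎

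### B.2 Proof of Theorem 2

**Correctness.** Suppose a round outputs $b\ne1$ and its fresh estimate is accurate. Then $\mu_1>\mu_b\ge\tau_1+\gamma_1$, and yet `Verify` accepted. Each round thus errs with probability at most $2e^{-\Lambda}$, and the sum is less than $\delta$.

**Query Complexity.** Call round $j$ *accurate* if all its elimination estimates have the requested precision. It is inaccurate with probability at most $(K2^j)^{-3}$, and it always costs $O(K2^j(L+j+\log K))$. Inaccurate rounds therefore contribute $O(L)$ to $\mathbb EQ$.

In an accurate round, arm 1 survives. An arm $k\ge2$ takes part in phase $i$ only if $\Delta_k\le20\cdot2^{-i}$, so elimination costs $O(H(j+\log K))$. Each removed arm satisfies
$$6\gamma_k\le\Delta_k\le20\gamma_k,\qquad \mu_k\le\tau_k,\qquad\tau_k+\gamma_k\le\mu_1-3\gamma_k.$$
If an accurate round reaches the final check, that check costs $O(T_m(L+j)+H\log K)$ and succeeds with probability at least $0.8$. The expected number of such checks is $O(1)$.

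Every accurate round with $j\ge\log_2(10/\Delta_2)$ reaches the check. From then on, each round ends the algorithm with probability at least $1/2$, so it halts almost surely. Summing over rounds and using $T_m\le2H$ gives the bound. ∎

### B.3 The Partition Upper Bound in Table 1

Fix $\lceil K/m\rceil$ blocks. In Algorithm 1 and in `Locate`, run `Shortlist` on each block as a separate instance, with the same $\Lambda$. Return "crowded" if any block does, and otherwise return the union of the lists. Run `Verify` block by block as well.

The bound on wrong outputs involves only the block of arm 1, so it is unchanged. The other failure terms of order $e^{-\Lambda}$ grow by a factor of at most $K$, which is harmless because $Ke^{-\Lambda}\le e^{-6}$.

Each block lists $O(\Lambda)$ arms and costs $O((\sqrt{m\Lambda}+\Lambda\log K)/\gamma)$ per round. Summing over blocks and rounds gives the bound in Table 1. ∎

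## C Lower Bound Proofs

### C.1 Queries That Meet a Given Set

Fix an instance $\mu$ with means in $[1/4,3/4]$, and put $\eta_i=\theta_1-\theta_i$. All angles lie in $[\pi/6,\pi/3]$, so $\eta_i\le2\Delta_i$, and $\theta_i+x\eta_i\in(0,\pi/2)$ for $-1<x<2$.

For a set $X$ of suboptimal arms, let $\mu^X$ be the instance obtained by raising $\theta_i$ by $\frac32\eta_i$ for each $i\in X$. A $\delta$-correct algorithm outputs arm 1 with probability at most $\delta$ whenever some arm is strictly better. This includes instances with ties, because the probability of doing so within any fixed time is continuous in the angles.

Let $A$ be a set of $k\ge1$ suboptimal arms, with largest gap $\Delta_A$. Let $Q_A$ count the queries whose subset meets $A$, and put $\nu=\mathbb E_\mu Q_A$. We may assume that $\nu$ is finite.

**Lemma 6.**

1. *Let $u\ge2$. Suppose an algorithm outputs arm 1 with probability at least $7/8$ on $\mu$, and at most $e^{-u}$ on every $\mu^X$ with $X\subseteq A$ and $1\le|X|\le u$. Then*
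$$\nu\Delta_A=\Omega\big(k/\sqrt m+\sqrt{k\min\{k,u\}}\big).$$
2. *Every $\delta$-correct algorithm satisfies*
$$\nu\Delta_A=\Omega\big(k/\sqrt m+\sqrt{kL}+L\log(1+k)\big).$$

*Proof.* **Step 1. Raise one arm.** Put $m'=\min\{k,m\}$, and write $Q_i$ for $Q_{\{i\}}$. Let $W_i$ be the total squared amplitude on index $i$ under $\mu$, summed over all histories and all queries whose subset contains $i$. Then $\sum_{i\in A}W_i\le\nu$ and $\sum_{i\in A}\mathbb EQ_i\le m'\nu$. Some $i\in A$ therefore has both $W_i\le2\nu/k$ and $\mathbb EQ_i\le2m'\nu/k$.

Abort the algorithm before it makes more than $n=\lfloor8\mathbb EQ_i\rfloor$ queries containing $i$. By Markov's inequality, it still outputs arm 1 on $\mu$ with probability at least $3/4$. Also abort at a finite time so late that this probability remains at least $2/3$, and purify all measurements. The final states on $\mu$ and $\mu^{\{i\}}$ are at distance at least $2/3-e^{-2}>1/2$.

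In hybrid $j$, use the original angle for the first $j$ queries containing $i$, and the raised angle afterwards. Distinct histories stay orthogonal. Hybrids $j-1$ and $j$ therefore differ by at most $3\Delta_A\sqrt{W_{i,j}}$, where $W_{i,j}$ is the contribution of the $j$th such query to $W_i$. By Cauchy–Schwarz,
$$\tfrac12\le3\Delta_A\sqrt{nW_i}\le3\Delta_A\sqrt{32m'}\,\nu/k.$$
Hence
$$\nu\Delta_A=\Omega(k/\sqrt m+\sqrt k).\tag{1}$$

**Step 2. Pass to an entire function.** Return to the unmodified algorithm. For $x\in\mathbb R^A$, give each arm $i\in A$ the angle $\theta_i+x_i\eta_i$, and define
$$F(x)=\Pr\big[\text{the output is arm 1 and }Q_A\le8\nu\big].$$
Then $0\le F\le1$, and $F(0)\ge3/4$ by Markov's inequality.

Each finite history counted by $F$ has a probability that is a trigonometric polynomial in the angles of $A$, with frequencies of $\ell_1$-norm at most $16\nu$. These polynomials form a finite-dimensional space, so the sum over histories is one too. Thus $F$ is a finite sum of exponentials in $x$, with real frequency vectors of $\ell_1$-norm at most
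$$\lambda:=32\nu\Delta_A.$$

For real vectors $x,y$, the function $z\mapsto F(x+zy)e^{\mathrm i\lambda\|y\|_\infty z}$ is bounded and analytic in the upper half-plane. The Poisson inequality for its logarithm, at $z=\mathrm i$, gives
$$\log|F(x+\mathrm iy)|\le\lambda\|y\|_\infty+\int_{\mathbb R}\frac{\log F(x+ty)}{\pi(1+t^2)}\,dt.\tag{2}$$
The integrand is nonpositive, so in particular $|F(x+\mathrm iy)|\le e^{\lambda\|y\|_\infty}$.

**Step 3. Reduce to OR.** Fix a constant $0<\kappa\le1$ with $c_0\sqrt{\kappa/2}\ge3\kappa$. Suppose first that $4/\kappa\le u\le\kappa^2k/9$.

For $x\in\{0,1\}^A$ and $|z|\le2$, we have $|F(\frac32zx)|\le e^{3\lambda}$. Let $p(x)$ be the Taylor polynomial of $F(\frac32x)$ of total degree $d=\lceil5\lambda+2u\rceil$. By Cauchy's estimate, its error on the cube is at most $e^{3\lambda}2^{-d}\le e^{-u}$. So on the cube,
$$p(0)\ge\tfrac34,\qquad|p|\le2,\qquad|p(x)|\le2e^{-u}\quad\text{for }1\le|x|\le u.$$

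Let $C_r$ be the Chebyshev polynomial of degree $r=\lceil\kappa\sqrt{ku}\rceil$, and put
$$c(j)=\frac{C_r(1+2(u-j)/k)}{C_r(1+2u/k)}.$$
The denominator is at least $\frac12(1+2\sqrt{u/k})^r\ge\frac12e^{\kappa u}$. Hence $c(0)=1$, $|c|\le1$ on $[0,k]$, and $|c|\le2e^{-\kappa u}$ on $[u,k]$.

The polynomial $1-p(x)c(|x|)/p(0)$ approximates OR within $6e^{-\kappa u}\le e^{-\kappa u/2}$. By (F5), its degree is at least $3\kappa\sqrt{ku}$. Its degree is also at most
$$5\lambda+3u+\kappa\sqrt{ku}\le5\lambda+2\kappa\sqrt{ku}.$$
Thus $\lambda\ge\kappa\sqrt{ku}/5$.

For general $u$, apply this with $u'=\min\{u,\kappa^2k/9\}$ whenever $u'\ge4/\kappa$. The hypothesis remains true when $u$ is decreased. If $u'<4/\kappa$, then $\min\{k,u\}=O(1)$ and (1) suffices. This proves part 1.

**Step 4. Average over an analytic disc.** Now let the algorithm be $\delta$-correct. Then $F(x)\le\delta$ whenever $x\in(-1,2)^A$ and $\max_jx_j>1$.

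We use rotated logarithms, the standard example showing that the Hilbert transform on $\ell_\infty^k$-valued functions has norm $\Omega(\log k)$. Number the coordinates $1,\dots,k$, put $\omega=e^{2\pi\mathrm i/k}$ and $\rho=1-1/(64k)$, and define
$$\phi_j(\zeta)=-\frac{3\log(1-\rho\omega^j\zeta)}{2\log(64k)}.$$
The map $\phi$ is analytic near the closed unit disc, and $\phi(0)=0$. On the unit circle,
$$-\tfrac14\le\operatorname{Re}\phi_j\le\tfrac32,\qquad|\operatorname{Im}\phi_j|\le h:=\frac{3\pi}{4\log(64k)}<1.$$

If $|\arg(\omega^j\zeta)|\le1/(64k)$, then $|1-\rho\omega^j\zeta|\le2/(64k)$, so $\operatorname{Re}\phi_j\ge5/4$. These $k$ disjoint arcs cover a fraction $1/(64\pi)$ of the circle.

For $\zeta$ on one of the arcs, write $\phi(\zeta)=x+\mathrm iy$. For $|t|\le1/4$, the point $x+ty$ lies in $(-1,2)^A$ and has a coordinate above $1$, so $F(x+ty)\le\delta$. This range of $t$ has weight $\frac2\pi\arctan\frac14>\frac17$ in (2). Hence $\log|F(\phi(\zeta))|$ is at most $\lambda h-L/7$ on the arcs, and at most $\lambda h$ elsewhere on the circle.

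The function $\log|F\circ\phi|$ is subharmonic, so
$$\log\tfrac34\le\log F(0)\le\lambda h-\frac L{448\pi}.$$
For $L\ge1000$, this gives $\lambda h\ge L/3000$, that is, $\nu\Delta_A=\Omega(L\log(1+k))$. For $L<1000$, the same bound follows from (1).

Finally, apply part 1 with $u=L\ge2$. It supplies the term $k/\sqrt m$, and also $\sqrt{kL}$ when $L\le k$. When $L>k$, we have $\sqrt{kL}\le L$, which is already covered. This proves part 2. ∎

### C.2 Proof of Theorem 3

Lemma 6(2) with $A=\{k\}$ gives $\mathbb EQ_{\{k\}}=\Omega(L/\Delta_k)$. Each query contains at most $m$ arms, so $\sum_kQ_{\{k\}}\le mQ$ and $\mathbb EQ=\Omega(HL/m)$. With $A=\{2,\dots,k\}$, the lemma gives $\mathbb EQ=\Omega(L\log k/\Delta_k)$. Together these prove part 1.

On the equal-gap instance, part 1 supplies the term $KL/m$. Lemma 6(2) with $A=\{2,\dots,K\}$ supplies the other three terms of $\Phi(L)$. ∎

### C.3 Proof of Theorem 4

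**Fixed partition.** Apply Lemma 6(2) to the suboptimal arms of each block. A query meets only one block, so the bounds add. The numbers $k\le m$ of suboptimal arms in the blocks sum to $K-1$. By concavity, they satisfy
$$\sqrt k\ge k/\sqrt m,\qquad\log(1+k)\ge k\log(1+m)/m.$$
Summing over the blocks proves part 1.

**Random partition.** Put $u=L/(4\log K)$. We must show that $\mathbb EQ=\Omega(K\sqrt{u/m}/\Delta)$. If $u<2$ or $u>m$, this follows from Theorem 3(2). So assume $2\le u\le m$, which implies $\delta\le2^{-8}$.

There are at most $K^u$ nonempty sets $X$ of at most $u$ suboptimal arms. By Markov's inequality, with probability at least $1/2$ over the partition, the algorithm conditioned on that partition has both of these properties:

- It errs on $\mu$ with probability at most $4\delta\le1/8$.
- Its probabilities of outputting arm 1 on these instances $\mu^X$ sum to at most $4K^u\delta\le e^{-u}$.

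For each such partition, Lemma 6(1) applies to every block. Since $\sqrt{k\min\{k,u\}}\ge k\sqrt{u/m}$ for $k,u\le m$, summing over the blocks gives the bound.

For the last claim, note that there are at most $K^K$ partitions. Those chosen with probability at least $1/(2K^K)$ have total probability at least $1/2$. Conditioned on any one of them, the algorithm is $2K^K\delta$-correct. If $L\ge4K\log K$, then $2K^K\delta\le e^{-L/2}\le1/8$, and part 1 applies with $L/2$ in place of $L$. ∎
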